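# Extensions of the overtaking criterion that admit optimal policies

Claude

*Autonomous unpublished manuscript*

**Abstract.** The overtaking criterion leaves some finite Markov decision processes without an optimal policy. Its usual substitutes restore existence by erasing some of its strict preferences, and we ask whether this can be avoided. Using the axiom of choice, we obtain a single complete, translation invariant preorder on bounded streams of expected rewards that keeps every weak and strict overtaking comparison and admits an optimal policy in every finite process. No such preorder satisfies Koopmans's stationarity axiom or the compensation principle. We also prove that every finite process has a periodic policy that no policy strictly overtakes. Its period cannot be bounded in terms of the numbers of states and actions, and it may have to be suboptimal for the average overtaking criterion.

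## 1 Introduction

This paper asks how much of the overtaking criterion must be given up to obtain optimal policies in undiscounted finite Markov decision processes (MDPs). The criterion itself need not admit an optimal policy [4, 6, 16]. The standard remedies are Blackwell's 1-optimality [2] and Veinott's average overtaking criterion [19]. Jonsson [10] characterizes these criteria on the streams generated by stationary policies. He also shows that, within the class of stationary policies, optimality for any preorder satisfying five basic axioms implies average overtaking optimality.

In a footnote, Jonsson considers asking whether average overtaking is the least restrictive *extension* of overtaking that admits optimal policies. He sets the question aside because average overtaking is not an extension: it turns some strict preferences into indifference. He also remarks that policies which are not strictly overtaken often exist. These observations suggest three questions.

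> Q1. Does every finite MDP have a policy that is not strictly overtaken?
>
> Q2. Is there any extension of the overtaking criterion under which every finite MDP has an optimal policy?
>
> Q3. Which of the axioms in [10] can such an extension satisfy?

The earlier results known to us do not settle them. A 1-optimal policy is weakly maximal in the sense of Brock [3], meaning that no rival eventually keeps a fixed positive lead. This does not exclude a rival whose deficits vanish while a fixed lead recurs. For the related notion of sporadic overtaking optimality, optimal policies exist in deterministic MDPs but not in general [7]. Complete extensions can be obtained from Szpilrajn's theorem (cf. [18]), but completeness does not provide a best policy.

The closest work on existence for general criteria integrates expected rewards against a finitely additive probability on the dates. Optimal policies exist if the integral always lies between the lower and upper long-run averages (Neyman [15]). Flesch, Predtetchinski, Sudderth and Venel [8] have recently shown that they need not exist otherwise. These criteria ignore any finite set of dates, so they do not extend overtaking.

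Theorems 2 and 3 answer Q1 and Q2 affirmatively, with no assumptions on the chain structure. In Theorem 2 the policy is periodic. In Theorem 3, our main result, the extension is complete and satisfies four of Jonsson's five axioms. Theorem 1 shows that the remaining axiom, stationarity, cannot be added to these four.

## 2 Preliminaries

A finite MDP has a state space $\mathscr S$, an action space $\mathscr A$, transition probabilities $p_a(s'|s)$ and rewards $r(s,a)$. The available actions may depend on the state. We write $X_t$ and $A_t$ for the state and action at time $t=1,2,\dots$, and put
$$Pv(s,a)=\sum_{s'}p_a(s'|s)v(s').$$

As in [2, 10], $\Pi$ is the set of sequences $(f_1,f_2,\dots)$ of maps from states to actions. Such a policy has *period* $j$ if $f_{t+j}=f_t$ for all $t$, and it is *stationary* if it has period 1. A *general* policy may randomize and depend on the history. The stream of expected rewards generated by $\pi$ from $s$ is denoted $u(s,\pi)$. It belongs to the space $\mathscr U$ of bounded sequences.

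With $\sigma_T(u)=u_1+\dots+u_T$, the overtaking preorder is defined by
$$u\succsim_{\rm O}v\iff\liminf_{T\to\infty}\sigma_T(u-v)\ge0 .$$
Thus $u$ *strictly overtakes* $v$, written $u\succ_{\rm O}v$, if in addition $\limsup_T\sigma_T(u-v)>0$. Replacing the sums $\sigma_T(u-v)$ by their Cesàro means gives the average overtaking criterion, and replacing them by their Abel means gives 1-optimality.

A preorder $\succsim$ on $\mathscr U$ is an *extension* of $\succsim_{\rm O}$ if
$$u\succsim_{\rm O}v\ \Rightarrow\ u\succsim v\qquad\text{and}\qquad u\succ_{\rm O}v\ \Rightarrow\ u\succ v .$$
A policy $\pi^*\in\Pi$ is *$\succsim$-optimal* if $u(s,\pi^*)\succsim u(s,\pi)$ for all $s\in\mathscr S$ and $\pi\in\Pi$. It is *maximal* if there is no state $s$ and no general policy $\pi$ with $u(s,\pi)\succ_{\rm O}u(s,\pi^*)$.

## 3 A motivating example

We first show that the usual candidates for a maximal policy can all fail.

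**Example 1.** Fix an integer $k\ge1$. The table gives the transitions of an MDP with five states and two actions, together with a function $\varphi$. Where two successors are listed, each has probability $1/2$.

| state | successor under $a_1$ | successor under $a_2$ | $\varphi$ |
|---|---|---|---|
| $s_1$ | $s_1$ | $s_2$ | $0$ |
| $s_2$ | $s_3$ | $s_3$ | $1$ |
| $s_3$ | $s_3$ | $s_4$ | $0$ |
| $s_4$ | $s_3$ or $s_4$ | $s_5$ | $0$ |
| $s_5$ | $s_5$ or $s_1$ | $s_5$ or $s_1$ | $-2^k$ |

The rewards are $r(s,a)=P\varphi(s,a)-\varphi(s)$. Hence, if $\alpha_t=\Pr(X_t=s_2)$ and $\lambda_t=\Pr(X_t=s_5)$, then
$$\sigma_T(u(s,\pi))=y_{T+1}-\varphi(s),\qquad y_t=\alpha_t-2^k\lambda_t .\tag{1}$$

Leaving $s_1$ produces a temporary lead of one unit, and returning to $s_1$ produces a larger temporary deficit. But the agent can spread the expected deficit over many dates while concentrating the lead at one date. In the next lemma, distances between distributions are measured in $\ell^1$.

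**Lemma 1.** *For every $\varepsilon>0$ there is an $n$ with the following property. Let $\mu,\mu'$ be distributions with $\mu'(s_2)=\mu'(s_5)=0$. Then some sequence of $n$ decision rules leads from $\mu$ to within $\varepsilon$ of $\mu'$, in such a way that the mass at $s_5$ never exceeds $\mu(s_5)+\varepsilon$ and the mass at $s_2$ exceeds $1-\varepsilon$ at some time.*

*Proof.* We use $a_1$ unless otherwise stated. Suppose that $s_2$ is empty. Let $m$ be the mass on $\{s_3,s_4\}$ and $z$ the mass at $s_4$. The two actions in $s_3$ preserve $m$ and change $z$ into $z/2$ and $m-z/2$, respectively. The images of $[0,m]$ under these two contractions cover $[0,m]$. So in $j$ steps we can bring $z$ within $2^{-j}$ of any point of $[0,m]$. Using $a_2$ once in $s_4$ then sends the mass $z$ to $s_5$, from where it drains into $s_1$.

Repeat this $\lceil4/\varepsilon\rceil$ times, aiming at equal portions, and then wait. In this way any prescribed part of the mass on $\{s_3,s_4\}$ can be moved to $s_1$ with any desired accuracy. The number of steps depends only on $\varepsilon$ and the accuracy. For large $j$, at most $\varepsilon/2$ enters $s_5$ in a period, which gives the bound at $s_5$.

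Now wait one period to empty $s_2$, and move nearly all mass to $s_1$. Use $a_2$ once in $s_1$ and wait another period. Finally, move approximately $\mu'(s_1)$ back to $s_1$ and adjust $z$. ∎

**Lemma 2.** *Let $\pi\in\Pi$ and fix an initial state. Either some policy in $\Pi$ strictly overtakes $\pi$ from that state, or there is an $n$ such that*
$$\sum_{i=0}^{n-1}y_{t-ik}\le-1\quad\text{for all large }t.\tag{2}$$

*Proof.* Let $\iota_t=\Pr(X_{t-1}=s_4,X_t=s_5)$, so that $\lambda_t=\lambda_{t-1}/2+\iota_t$. For an interval $I$, write $\alpha(I)=\sum_{t\in I}\alpha_t$, and similarly for $\iota$ and $\lambda$. Visits to $s_2$ and entries into $s_5$ alternate along every path. Together with the recursion for $\lambda$, this gives
$$|\alpha(I)-\iota(I)|\le1,\qquad 2^k\lambda_t\ge2(\iota_{t-k+1}+\dots+\iota_t).\tag{3}$$
For $I=(t-nk,t]$, the sum in (2) is therefore at most $\alpha(I)-2\iota(I)\le2-\alpha(I)$.

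Suppose that (2) fails for every $n$. Then there are arbitrarily long and late intervals with $\alpha(I)<3$. On these, $\iota(I)<4$ and $\lambda(I)<9$. Let $n_j$ be given by Lemma 1 for $\varepsilon=1/j$. Passing to subintervals, we find successive disjoint intervals $I_j=[t_j,t_j+n_j]$ on which $\alpha_t+\lambda_t\le1/j$.

Let $\pi'$ agree with $\pi$, except that during $I_j$ it uses Lemma 1 to end within $3/j$ of the distribution that $\pi$ has at time $t_j+n_j$. The two distributions then stay within $3/j$ until time $t_{j+1}$. Hence $y'_t-y_t\to0$ outside the intervals. On $I_j$ we have $y_t\le1/j$ and $\lambda'_t=O(1/j)$, and $\alpha'_t>1-1/j$ at some time. So $\liminf(y'_t-y_t)\ge0$ and $\limsup(y'_t-y_t)\ge1$. ∎

**Proposition 1.** *In Example 1:*

*(a) Every average overtaking optimal or 1-optimal policy in $\Pi$ is strictly overtaken from every state.*

*(b) A single policy in $\Pi$ strictly overtakes, from every state, all policies of period at most $k$.*

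*Proof.* (a) The policy that always uses $a_1$ has $y_t\to0$. Under (2), the Cesàro and Abel means of $y$ have upper limit at most $-1/n$. So (2) fails for the policies in question, and Lemma 2 applies.

(b) Start from the uniform distribution and apply Lemma 1 repeatedly, with $\varepsilon\to0$ and with all target mass at $s_1$. The resulting policy has $\lambda_t\to0$ and $\limsup\alpha_t=1$. Both properties then hold from each initial state.

It remains to show that $\limsup y_t\le0$ for a policy of period $j\le k$. Consider the chain $(X_t,\,t\bmod j)$. A recurrent class in which $s_2$ or $s_5$ occurs contains the cycle of length $j$ that stays in $s_5$, so it has period $j$. Hence $\alpha_t$, $\lambda_t$ and $\iota_t$ converge along each residue class modulo $j$. By the first part of (3), the limits of $\alpha$ and $\iota$ have equal sums over a period. The second part then gives $\limsup y_t\le0$. ∎

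## 4 Axioms

We keep the numbering of [10]. Below, $u,v,z\in\mathscr U$ and $c\in\mathbb R$ are arbitrary, $(c,u)=(c,u_1,u_2,\dots)$, and $u_{[n]}=(u_1,\dots,u_n,0,0,\dots)$.

> **A1.** If $u\ge v$ and $u\ne v$, then $u\succ v$.
>
> **A2.** Interchanging two entries of a stream gives an indifferent stream.
>
> **A3.** If $u_{[n]}\succ v_{[n]}$ for all large $n$, then $u\succsim v$.
>
> **A4.** $(c,u)\succsim(c,v)$ if and only if $u\succsim v$.
>
> **A5.** If $u\succsim v$, then $u+z\succsim v+z$.

Every extension of $\succsim_{\rm O}$ satisfies A1–A3. The first two are inherited directly. For A3, note that $u_{[n]}\succ v_{[n]}$ forces $\sigma_n(u-v)>0$. What is at issue is therefore Koopmans's stationarity axiom A4 [12] and translation invariance, A5.

We also consider a weakening of A4, and the compensation principle of [10, 11].

> **A4$_k$.** If $u\succsim v$, then the same holds after $k$ zeros are placed in front of both streams.
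>
> **A8.** If $u$ has a long-run average $\bar u$, then $(\bar u,u)\sim u$.

## 5 An impossibility result

**Theorem 1.** *Let $\succsim$ be an extension of $\succsim_{\rm O}$ that satisfies A5 and at least one of A4, A4$_k$ and A8. Then the MDP of Example 1, with parameter $k$, has no $\succsim$-optimal policy.*

*Proof.* Suppose that $\pi^*$ is optimal, and let $u=u(s_1,\pi^*)$. Staying in $s_1$ generates the zero stream, so $u\succsim0$. Since $\succsim$ is an extension, no policy in $\Pi$ strictly overtakes $\pi^*$. Hence (2) holds for some $n$.

Assume A4$_k$, which follows from A4. Let $v$ be the sum of the postponements of $u$ by $0,k,\dots,(n-1)k$ periods. Each of these is at least as good as $0$, so $v\succsim0$ by A5 and transitivity. But (1) and (2) give $\sigma_T(v)\le-1$ for large $T$. Thus $0\succ_{\rm O}v$, a contradiction.

Assume A8 instead. By (2), any $nk$ consecutive late values of $\sigma_T(u)$ have sum at most $-k$. Adding a suitable nonnegative constant on each of a succession of such intervals, we obtain $z\in\mathscr U$ with $z_T\ge\sigma_T(u)$ and $\bar z=-1/n$. By A8 and A1, $(0,z)\succ(\bar z,z)\sim z$. By A5,
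$$0\succ z-(0,z)\succsim_{\rm O}u,$$
which again contradicts $u\succsim0$. ∎

## 6 Existence results

**Theorem 2.** *Every finite MDP has a periodic maximal policy in $\Pi$.*

**Theorem 3.** *There is a complete extension $\succsim$ of $\succsim_{\rm O}$, satisfying A1, A2, A3 and A5, with the following property. Every finite MDP has a policy $\pi^*\in\Pi$ such that $u(s,\pi^*)\succsim u(s,\pi)$ for all states $s$ and all general policies $\pi$.*

Both proofs maximize a weighted average of the partial sums $\sigma_T$. Proposition 1 shows that equal weights do not suffice. We give a condition on the weights which excludes even very rare leads by a rival. We then verify it for periodic weights that depend on the MDP, and for one sequence of weights that serves all MDPs.

The bookkeeping follows the value-loss method of Gale [9] and Brock [3]. The spaces $N^m_t$ below are versions of the output-nulling subspaces of linear control [20]. Minimizing their dimension is analogous to choosing a magic word in symbolic dynamics [14].

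### 6.1 A reduction

The multichain optimality equations have a solution [17, Sect. 9.1]. That is, there are functions $g,b$ on $\mathscr S$ with
$$g(s)=\max_aPg(s,a),\qquad g(s)+b(s)=\max_{a\in\mathscr A_s}\{r(s,a)+Pb(s,a)\},$$
where $\mathscr A_s=\{a:Pg(s,a)=g(s)\}$. Fix a solution, and put $\varphi=-b$ and $c=g+b-r-Pb$. On $\mathscr A_s$, the function $c(s,\cdot)$ has minimum zero. For any initial distribution and general policy, the stream $u$ satisfies
$$\sigma_T(u)=\sum_{t\le T}\mathbb Eg(X_t)+\mathbb Eb(X_1)+\mathbb E\varphi(X_{T+1})-\sum_{t\le T}\mathbb Ec(X_t,A_t).$$

Call the policy *good* if almost surely $A_t\in\mathscr A_{X_t}$ for all $t$, and $C=\sum_t\mathbb Ec(X_t,A_t)$ is finite. In that case
$$\sigma_T(u)=T\,\mathbb Eg(X_1)+\mathbb Eb(X_1)+y_{T+1}+o(1),\qquad y_t=\mathbb E\varphi(X_t)-C.\tag{4}$$
For every other policy, $\sigma_T(u)-T\,\mathbb Eg(X_1)\to-\infty$. Indeed, $\mathbb Eg(X_t)$ is nonincreasing, and each action outside $\mathscr A_s$ lowers the conditional expectation of $g$ by at least a fixed amount. Such actions therefore cause a linear loss, while the expected number of their uses is finite. Consequently, only a good policy can strictly overtake a good policy.

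An *end component* is a nonempty set of state–action pairs whose transitions stay among its states and connect them strongly. Under any general policy, the pairs used infinitely often almost surely form an end component ([5]; see also [1, Sect. 10.6]). Let $R$ be the union of all end components consisting of pairs with $a\in\mathscr A_s$ and $c(s,a)=0$. Let $S$ be its set of states and $R(s)$ its set of actions at $s$. Under a good policy, almost surely $(X_t,A_t)\in R$ for all large $t$.

Choosing uniformly from $R(s)$ defines a stochastic matrix $Q$ on $S$ with no transient states. We call the cyclic classes of its recurrent classes *blocks*. There is a permutation $\tau$ of the blocks such that pairs in $R$ lead from each block $K$ into $\tau K$. Fix $d\ge1$ such that $\tau^d$ is the identity and $Q^d$ is strictly positive on every $K\times K$.

Under a good policy there is almost surely a block $K_\infty$ such that $X_t\in\tau^tK_\infty$ for all large $t$.

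### 6.2 Weights and potentials

Let $\mathscr X$ be the closure in $\ell^\infty(\mathbb Z)$ of the periodic sequences that sum to zero over a period. A *weight sequence* is a positive sequence $(w_t)_{t\in\mathbb Z}$ with
$$w_0=1,\qquad\sum_{t\ge1}w_t=\infty,\qquad(\log(w_{t+1}/w_t))_t\in\mathscr X .$$

We say that a limit holds *as $n\rightsquigarrow0$* if, for every tolerance, there is a $q\ge1$ such that the tolerance is met at all integer multiples $n$ of $q$. Periodic approximation gives two properties of weight sequences.

> **W1.** For every $\varepsilon>0$ there is an $M_\varepsilon$ such that $w_{t+j}\le M_\varepsilon e^{\varepsilon|j|}w_t$ for all $t,j\in\mathbb Z$.
>
> **W2.** For every $t$, $w_{t+n}/w_n\to w_t$ as $n\rightsquigarrow0$.

For $v\in\mathbb R^S$, put
$$\|v\|=\max_K\big(\max_Kv-\min_Kv\big),\qquad\mathcal Tv(s)=\max_{a\in R(s)}Pv(s,a),$$
where $K$ ranges over the blocks. The map $\mathcal T$ is nonexpansive in this seminorm. On a block $K$ we have $Q^dv\le\mathcal T^dv\le\max_Kv$. Hence $\|\mathcal T^dv\|\le\rho\|v\|$ for a fixed $\rho\in(0,1)$.

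A *potential* for $w$ is a sequence $(h_t)_{t\in\mathbb Z}$ in $\mathbb R^S$ such that, for some constant $M$ and all $t$,
$$\|h_t-w_t\varphi-\mathcal Th_{t+1}\|=0,\qquad\|h_t\|\le Mw_t.\tag{5}$$
We normalize $h_t$ to have minimum zero on every block.

For any positive numbers $w_t$, the recursion in (5) implies
$$\|h_t\|\le\|\varphi\|(w_t+\dots+w_{t+d-1})+\rho\|h_{t+d}\|.$$
So a solution that grows subexponentially as $t\to+\infty$ satisfies
$$\|h_t\|\le\|\varphi\|\sum_{j\ge0}\rho^{\lfloor j/d\rfloor}w_{t+j}.\tag{6}$$
The same bound holds for finite-horizon solutions with terminal value zero. By W1 and a diagonal argument, every weight sequence has a potential.

Given a potential, define for $(s,a)\in R$
$$\Delta_t(s,a)=\mathcal Th_{t+1}(s)-Ph_{t+1}(s,a),\qquad D_t=\{(s,a)\in R:\Delta_t(s,a)=0\}.$$
Then $0\le\Delta_t=O(w_t)$, and $D_t$ contains a pair for every state in $S$.

A *flow* on an interval of integers is a sequence of signed vectors $\delta_t\in\mathbb R^R$ whose marginals $\nu_t(s)=\sum_a\delta_t(s,a)$ satisfy
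$$\nu_{t+1}(s')=\sum_{(s,a)\in R}\delta_t(s,a)p_a(s'|s).$$
Its *output* is the sequence $\nu_t\cdot\varphi$. The flow is *on $D$* if each $\delta_t$ is supported on $D_t$. It is *balanced* if each $\nu_t$ sums to zero on every block. By (5), a balanced flow satisfies
$$\nu_t\cdot h_t-\nu_{t+1}\cdot h_{t+1}=w_t\,\nu_t\cdot\varphi+\delta_t\cdot\Delta_t.\tag{7}$$

Let $N_t^m(D)$ be the space of marginals $\nu_t$ of those balanced flows on $[t-m,t+m]$ that are on $D$ and have zero output. This space can only shrink when $m$ increases or the sets $D_j$ shrink. We call $(w,h)$ *regular* if the following two conditions hold.

> **R1.** For every $t$, $h_{t+n}/w_n\to h_t$ as $n\rightsquigarrow0$.
>
> **R2.** There are integers $t_0$, $m\ge0$ and $q\ge1$ such that $\nu\cdot h_t=0$ whenever $\nu\in N^m_{t_0}(D)$ and $t\equiv t_0\pmod q$.

Condition R1 implies $\Delta_{t+n}/w_n\to\Delta_t$. In particular, on any fixed finite interval of times, $D_{t+n}\subseteq D_t$ for all multiples $n$ of some positive integer.

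### 6.3 A sufficient condition for maximality

By W1, the sums $W_T=w_1+\dots+w_T$ grow subexponentially, so $\liminf_T w_T/W_T=0$. Fix a free ultrafilter, depending only on $w$, along which $w_T/W_T\to0$. For $z\in\mathscr U$, let $\Lambda(z)$ be the limit of $W_T^{-1}\sum_{t\le T}w_tz_t$ along this ultrafilter.

The functional $\Lambda$ is positive and linear, and it agrees with the limit on convergent sequences. It vanishes on $((H_t-H_{t+1})/w_t)_t$ whenever $H_t=O(w_t)$.

For each block $K$, choose a flow $(z^K_t)_{t\ge1}$ of probability vectors on $D$ whose marginal at time $t$ is carried by $\tau^tK$. Let $\gamma(K)$ be the value of $\Lambda$ at its output. For a good policy, put
$$J=\mathbb E\gamma(K_\infty)-C.$$
Given the initial distribution, call a policy *greedy* if it is good, maximizes $J$ among good general policies, and almost surely has $(X_t,A_t)\in D_t$ for all large $t$.

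**Lemma 3.** *Some policy in $\Pi$ is greedy for every initial distribution. If $(D_t)$ is periodic, this policy can be taken periodic.*

This is an optimal stopping argument, given in Appendix A.

**Proposition 2.** *If $(w,h)$ is regular, then a policy that is greedy for an initial distribution is not strictly overtaken, from that distribution, by any general policy.*

*Proof.* Let $\pi^*$ be greedy and let $\pi$ be good. We mark quantities belonging to $\pi^*$ with a star. Put $e_t=y_t-y_t^*$ and assume that $\liminf e_t\ge0$. By (4), it suffices to prove that $e_t\to0$.

*Step 1: a quantitative form of R2.* For a balanced flow on $[t-m,t+m]$, let
$$E_t(\delta)=\sum_{|j-t|\le m}\big(w_j|\nu_j\cdot\varphi|+|\delta_j|\cdot\Delta_j\big).$$
This is a seminorm on a finite-dimensional space. If $E_{t_0}(\delta)=0$, then $\nu_{t_0}$ lies in $N=N^m_{t_0}(D)$. Hence $\operatorname{dist}(\nu_{t_0},N)$ is at most a constant times $E_{t_0}(\delta)$.

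By W2 and R1, we may replace $q$ by a multiple exceeding $m$ so that
$$w_j/2\le w_{j+n}/w_n\le2w_j,\qquad\Delta_{j+n}/w_n\ge\Delta_j/2$$
whenever $q\mid n$ and $|j-t_0|\le m$. For $t=t_0+n$, translation of the flow then bounds $\operatorname{dist}(\nu_t,N)$ by a constant times $E_t(\delta)/w_n$. Now $h_t$ annihilates $N$, and $\|h_t\|\le2Mw_{t_0}w_n$. So there is a $\kappa>0$ such that
$$|\nu_t\cdot h_t|\le\kappa E_t(\delta)\quad\text{for all }t\equiv t_0\pmod q.\tag{8}$$

Call a bounded sequence $(\delta_t)_{t\ge1}$ *almost balanced* if the flow and balance equations hold up to $o(1)$. On intervals of a fixed length, these equations form a fixed finite linear system, so the sequence is within $o(1)$ of an exact solution. Thus (7) and (8) hold for it with error $o(w_t)$.

*Step 2: the rival has no advantage on average.* Let $x_t$ be the restriction to $R$ of the law of $(X_t,A_t)$ under $\pi$. Put $\ell_t=x_t\cdot\Delta_t/w_t\ge0$ and $\eta(K)=\Pr(K_\infty=K)$. The sequence $x-\sum_K\eta(K)z^K$ is almost balanced. Dividing (7) by $w_t$ and applying $\Lambda$ gives
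$$\Lambda(y)=J-\Lambda(\ell).$$
The same identity holds for $\pi^*$, for which $\ell^*_t\to0$ and $J^*\ge J$. So $\Lambda(e+\ell)\le0$. Since $|e_t|-e_t\to0$, the sequence $\psi=|e|+\ell$ has $\Lambda(\psi)=0$.

*Step 3: removing the difference between the block masses.* By W1, if a nonnegative bounded sequence exceeds a positive constant on a set with bounded gaps, then $\Lambda$ is positive at it. Hence there are multiples $n_i$ of $i!$, tending to infinity, such that $\psi_{n_i+t}\to0$ for every $t\in\mathbb Z$. Along a subsequence, the limits
$$\zeta_t=\lim_i(x_{n_i+t}-x^*_{n_i+t})$$
exist and form a bounded flow. Its output is constantly $C-C^*$, and its mass on $\tau^tK$ at time $t$ is $\eta(K)-\eta^*(K)$. It is a flow on $D$, because R1 and W2 give
$$|\zeta_t|\cdot\Delta_t\le\lim_i\,(\ell_{n_i+t}+\ell^*_{n_i+t})\,w_{n_i+t}/w_{n_i}=0.$$

It follows that $\delta=x-x^*-\zeta$ is almost balanced and has output $e_t+o(1)$. Both $\delta_t\cdot\Delta_t$ and $|\delta_t|\cdot\Delta_t$ equal $w_t(\ell_t+o(1))$. Let $H_t=\nu_t\cdot h_t$, where $\nu$ is the marginal of $\delta$. Then $H_t=O(w_t)$, and (7) and (8) become
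$$H_t-H_{t+1}=w_t\psi_t+o(w_t),\qquad|H_t|\le\kappa\sum_{|j-t|\le m}w_j\psi_j+o(w_t),\tag{9}$$
the inequality holding for $t\equiv t_0\pmod q$.

*Step 4: excluding rare leads.* Suppose that $\psi_t\not\to0$. Choose a fixed $j$ and multiples $n_i'\to\infty$ of $q$ such that $\psi_{n_i'+j}$ is bounded away from zero. Along a subsequence, $G_t=\lim_iH_{n'_i+t}/w_{n'_i}$ exists for all $t\in\mathbb Z$. By W1, $|G_t|$ grows subexponentially in both directions. By (9), $G$ is nonincreasing, $G_j>G_{j+1}$, and
$$|G_t|\le\kappa(G_{t-q}-G_{t+q})\quad\text{for }t\equiv t_0\pmod q.$$
If $G$ takes a negative value, then for all large $t$ in this progression,
$$G_{t+q}\le G_{t-q}+G_t/\kappa\le(1+1/\kappa)G_{t-q}<0.$$
This is exponential growth. If $G$ takes a positive value, we likewise get $G_{t-q}\ge(1+1/\kappa)G_{t+q}>0$ for all sufficiently negative $t$ in the progression. So $G$ vanishes identically, contradicting $G_j>G_{j+1}$. Hence $\psi_t\to0$, and so $e_t\to0$. ∎

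### 6.4 Periodic weights

*Proof of Theorem 2.* By Lemma 3 and Proposition 2, it is enough to find a periodic regular pair. For periodic pairs, R1 is automatic.

Let $w$ be a weight sequence of period $L$. For $0<\beta<1$, let $V^\beta$ be the $L$-periodic solution of
$$V_t^\beta=w_t\varphi+\beta\,\mathcal TV^\beta_{t+1}.$$
This is the discounted value of a finite MDP on $S\times\mathbb Z/L\mathbb Z$. By Blackwell's theorem [2], one stationary policy of that MDP is optimal for all $\beta$ near 1. There, $V^\beta$ is a rational function of $\beta$. The set $B_t$ of pairs that attain $\mathcal TV^\beta_{t+1}$ is consequently the same for all $\beta$ near 1.

The sequence $v_t=\beta^tV_t^\beta$ solves the recursion in (5) for the numbers $\beta^tw_t$. By (6), $\|V_t^\beta\|$ is bounded uniformly in $\beta$. So the differences of $V_t^\beta$ within blocks converge as $\beta\to1$. Their limits define an $L$-periodic potential $h$, which we call the *limit potential* of $w$. Its sets $D_t$ contain $B_t$.

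Choose a periodic $w$ and integers $t_0,m$ that minimize $\dim N^m_{t_0}(D)$, where $D$ belongs to the limit potential. Increasing $m$ preserves minimality, so we may assume $m\ge|S|L$. We show that $h_{t_0}$ annihilates $N^m_{t_0}(B)$ and that $N^m_{t_0}(B)=N^m_{t_0}(D)$. This gives R2 with $q=L$.

A flow on $B$ with zero output satisfies $\nu_j\cdot V^\beta_j=\beta\,\nu_{j+1}\cdot V^\beta_{j+1}$. Hence
$$\nu_{t_0+iL}\cdot V^\beta_{t_0}=\beta^{-iL}\,\nu_{t_0}\cdot V^\beta_{t_0},\qquad i=0,\dots,|S|.$$
The vectors $\nu_{t_0+iL}$ satisfy a nontrivial linear relation, say with coefficients $c_i$. Therefore
$$\Big(\sum_ic_i\beta^{-iL}\Big)\,\nu_{t_0}\cdot V^\beta_{t_0}=0 .$$
The first factor has finitely many zeros, so the second vanishes for $\beta$ near 1. If the flow is balanced, letting $\beta\to1$ gives $\nu_{t_0}\cdot h_{t_0}=0$.

Next fix $\beta$ near 1 and put $t_1=\min(0,t_0-m)$. For large $L'$, let $w'$ be the weight sequence of period $L'$ that equals $\beta^tw_t$ on $[t_1,t_1+L')$. Let $h'$ be its limit potential, with sets $D'_t$. For $t_1\le j\le T<t_1+L'$, nonexpansiveness gives
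$$\|h'_j-v_j\|\le\|h'_T\|+\|v_T\|.$$
The sequences $w'$ are bounded uniformly in $L'$. By (6), the upper limit of the right side as $L'\to\infty$ is $O(\beta^T)$. Since $T$ is arbitrary, $\|h'_j-v_j\|\to0$.

For large $L'$ we thus have $D'_j\subseteq B_j$ whenever $|j-t_0|\le m$, and so
$$N^m_{t_0}(D')\subseteq N^m_{t_0}(B)\subseteq N^m_{t_0}(D).$$
Minimality of the dimension forces equality. ∎

### 6.5 Weights that serve every MDP

By Proposition 1(b), no single period works for all MDPs. For Theorem 3 we need weights that become arbitrarily small and that nearly repeat themselves with every kind of small perturbation.

Call a weight sequence *universal* if, for every finitely supported $\xi:\mathbb Z\to\mathbb Q$ and every $k\ge1$, there are $\theta\in(0,1/k)$, $T>k$ and a positive multiple $n$ of $k!$ such that
$$w_T+\sum_{t=-k}^T|w_{t+n}-w_t-\theta\xi_t|<\theta/k.\tag{10}$$
This definition does not refer to any MDP. Appendix B shows that universal weight sequences exist.

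**Lemma 4.** *If $w$ is universal, then $(w,h)$ is regular for every finite MDP and every potential $h$.*

*Proof.* By (10), $\liminf_{T\to\infty}w_T=0$. For $T>t$, nonexpansiveness and (5) give
$$\Big\|\frac{h_{t+n}}{w_n}-h_t\Big\|\le\|\varphi\|\sum_{j=t}^{T-1}\Big|\frac{w_{j+n}}{w_n}-w_j\Big|+M\Big(w_T+\frac{w_{T+n}}{w_n}\Big).$$
Choosing $T$ with $w_T$ small and using W2, we obtain R1.

Choose $t_0,m$ to minimize the dimension of $N=N^m_{t_0}(D)$. By R1, there is a $q$ such that $D_{j+n}\subseteq D_j$ whenever $q\mid n$ and $|j-t_0|\le m$. By minimality,
$$N^{m'}_t(D)=N\quad\text{for all }t\equiv t_0\pmod q\text{ and }m'\ge m.\tag{11}$$
Fix $t_1\equiv t_0\pmod q$, $\nu\in N$ and $T_0>t_1$. We will show that
$$|\nu\cdot h_{t_1}|\le M|\nu|_1w_{T_0}.\tag{12}$$
Since $w_{T_0}$ can be made arbitrarily small, this proves R2.

Let $t_1\le j<T_0$ and $s\in S$. Consider the deterministic Markov policies that start in $s$ at time $j$ and use pairs in $D_i$ at each time $i$. Their output vectors $(\mathbb E\varphi(X_i))_{j\le i<T_0}$ form a finite set $\mathscr Y_{j,s}$. Choose a rational $\xi$, supported on $[t_1,T_0)$, such that $y\mapsto\sum_{i\ge j}\xi_iy_i$ is injective on each $\mathscr Y_{j,s}$.

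Let $k>\max(|t_1|,T_0)$, and take $\theta,T,n$ from (10). If $k$ is large, then $q\mid n$ and $D_{i+n}\subseteq D_i$ for $t_1\le i<T_0$. Call a deterministic Markov policy *shifted* if it uses pairs in $D_{i+n}$ at each time $i$. We claim that, for large $k$, all shifted policies from $(j,s)$ have the same output on $[j,T_0)$.

Let $y'$ be the output of a shifted policy up to time $T$. Let $y$ be the output, up to time $T$, of a policy on $D$ that maximizes $\sum_{i\ge j}\xi_iy_i$. The difference of their state–action laws is a balanced flow with zero marginal at time $j$. Sum (7), first for $(w,h)$ and then for its translate by $n$. This gives
$$\sum_{i=j}^{T-1}w_i(y'_i-y_i)\le Mw_T,\qquad\sum_{i=j}^{T-1}w_{i+n}(y_i-y'_i)\le Mw_{T+n}.$$
By (10), both $w_T$ and $w_{T+n}$ are less than $\theta/k$. Adding the inequalities, applying (10) and dividing by $\theta$, we find
$$\sum_{i\ge j}\xi_i(y_i-y_i')\le\frac{2M+2\max|\varphi|}{k}.$$
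The restriction of $y'$ to $[j,T_0)$ lies in the finite set $\mathscr Y_{j,s}$, which does not depend on $k$. For large $k$ it must therefore be the unique maximizer. This proves the claim.

Let $Y_{j,i}(s)$ be the common output at time $i$ of the shifted policies from $(j,s)$. Then $Y_{i,i}=\varphi$, and for $j<i<T_0$,
$$Y_{j,i}(s)=PY_{j+1,i}(s,a)\quad\text{for all }(s,a)\in D_{j+n}.$$
Hence every signed flow that has marginal $\nu$ at time $t_1$ and is supported on $D_{j+n}$ at each time $j$ has output $\nu\cdot Y_{t_1,i}$ at time $i\in[t_1,T_0)$. By (11), applied at $t_1+n$, one such flow has zero output. So all of them have zero output on $[t_1,T_0)$.

In particular, this holds for the flow obtained by propagating $\nu$ with one shifted policy. That flow is balanced, and its marginals have $\ell^1$-norm at most $|\nu|_1$. By (7),
$$|\nu\cdot h_{t_1+n}|\le M|\nu|_1w_{T_0+n}.$$
Divide by $w_n$ and let $k\to\infty$. Since $k!\mid n$, R1 and W2 give (12). ∎

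*Proof of Theorem 3.* Fix a universal $w$ and its functional $\Lambda$. For each finite MDP $\mathcal M$, choose $g$, $b$, a potential and a policy $\pi_{\mathcal M}\in\Pi$ as in Lemma 3. Let $\mathscr C\subseteq\mathscr U$ be the convex cone of streams
$$z+\sum_{i=1}^j\lambda_i\big(u(s_i,\pi_{\mathcal M_i})-u(s_i,\pi_i)\big).\tag{13}$$
Here $z\succsim_{\rm O}0$, $j\ge0$ and $\lambda_i>0$, while $s_i$ and $\pi_i$ are a state and a general policy of a finite MDP $\mathcal M_i$.

We claim that $v\succ_{\rm O}0$ implies $-v\notin\mathscr C$. If $-v$ had the form (13), then
$$\sum_i\lambda_i\big(u(s_i,\pi_i)-u(s_i,\pi_{\mathcal M_i})\big)=v+z\succ_{\rm O}0.\tag{14}$$
In particular $j\ge1$. Form the disjoint union of $\mathcal M_1,\dots,\mathcal M_j$, using separate copies of any repeated MDP. Start it in $s_i$ with probability proportional to $\lambda_i$.

The blocks of the union are those of its parts, and the chosen potentials together form a potential for the union. The policy that uses $\pi_{\mathcal M_i}$ in the $i$th part is greedy, since $J$ is the average of its values in the parts. By Lemma 4 and Proposition 2, this policy is not strictly overtaken. That contradicts (14) and proves the claim.

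By Zorn's lemma, there is a maximal convex cone $\mathscr C'\supseteq\mathscr C$ with $\mathscr C'\cap-\mathscr C'=\mathscr C\cap-\mathscr C$. If neither $v$ nor $-v$ belonged to $\mathscr C'$, then $\mathscr C'+\mathbb R_+v$ would be a larger cone with the same property. So
$$u\succsim v\iff u-v\in\mathscr C'$$
defines a complete preorder that satisfies A5 and contains $\succsim_{\rm O}$.

If $u\succ_{\rm O}v$, then $u-v$ lies in $\mathscr C$ but not in $-\mathscr C$, and hence not in $-\mathscr C'$. Thus $\succsim$ is an extension, and so it satisfies A1–A3. Finally, (13) shows that $u(s,\pi_{\mathcal M})\succsim u(s,\pi)$ for every $\mathcal M$, $s$ and $\pi$. ∎

Theorems 1 and 3 together answer Q3 for translation invariant preferences. An extension that admits optimal policies in all finite MDPs can satisfy A1, A2, A3 and A5. It must then violate A8 and every A4$_k$. We do not know whether such an extension can satisfy A4 when A5 is dropped. Some nonconstructive step is unavoidable in Theorem 3, since complete preorders satisfying A1 and A2 cannot be defined explicitly [13].

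## Appendices

Appendix A constructs greedy policies, and Appendix B constructs universal weights.

### A Proof of Lemma 3

Let $U_t(s)$ be the supremum of $J$ over good policies started in $s$ at time $t$. It is finite and has period $d$ in $t$. For $a\in\mathscr A_s$, the *slack*
$$\chi_t(s,a)=U_t(s)+c(s,a)-PU_{t+1}(s,a)$$
is nonnegative.

On $S$ we have $U_t\ge QU_{t+1}$, and hence $U_t\ge Q^dU_t$. Considering a minimizer shows that $U_t$ is constant on each block. Its value on $\tau^tK$ is nonincreasing and periodic in $t$, so it equals a constant $U(K)$. Staying in $R$ shows that $U(K)\ge\gamma(K)$. For a good policy started at $(t,s)$, telescoping gives
$$J=U_t(s)-\mathbb E\sum_{j\ge t}\chi_j(X_j,A_j)-\mathbb E\big[U(K_\infty)-\gamma(K_\infty)\big].\tag{15}$$

Let $Z$ be the set of $(t,s)$ such that $s\in\tau^tK$ for a block with $U(K)=\gamma(K)$. Pairs in $R$ do not lead out of $Z$.

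From every $(t,s)$, the set $Z$ can be reached with positive probability using actions of zero slack. Otherwise, under every good policy, almost every path would either use a positive slack or have $U(K_\infty)>\gamma(K_\infty)$. These quantities take finitely many values. So (15) would keep $J$ a fixed distance below its supremum $U_t(s)$, which is impossible.

Outside $Z$, choose an action that begins a shortest zero-slack path to $Z$, making the choice $d$-periodic in $t$. Inside $Z$, choose the first action with $(s,a)\in D_t$ in a fixed ordering. This policy reaches $Z$ in finite expected time and then uses only pairs in $D_t$, so it is good. By (15), it attains $U_1(s)$ from every $s$. If $(D_t)$ has period $L$, the policy has period $dL$. ∎

### B Existence of universal weights

Each element of $\mathscr X$ determines a positive sequence $w$ with $w_0=1$, and each $w_t$ depends continuously on that element. For fixed $\xi$ and $k$, the set where (10) holds for some admissible $\theta,T,n$ is therefore open. We show that it is dense.

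Start from a sequence $w$ of period $L$, and let $\varepsilon>0$. Let $I=[-k',k']$ contain $[-k,k]$ and the support of $\xi$. Choose $\theta\in(0,1/k)$ so small that $e^{-\varepsilon}<1+\theta\xi_t/w_t<e^{\varepsilon}$ for all $t$. Put
$$w'_t=w_t\exp\big(-\varepsilon\operatorname{dist}(t,I+2T\mathbb Z)\big),$$
where $T>k'$ is so large that $w'_T<\theta/k$. Let $n>2T$ be a common multiple of $k!$ and $2TL$, and put
$$w''_t=w'_t+\theta\sum_{j\in\mathbb Z}\xi_{t-(2j+1)n}.$$

The sequence $w''$ is positive and periodic, with $w''_0=1$. Its logarithmic ratios are within $3\varepsilon$ of those of $w$. For $-k\le t\le T$ we have $w''_t=w'_t$ and $w''_{t+n}=w'_t+\theta\xi_t$. So $w''$ satisfies (10), which proves density.

There are countably many pairs $(\xi,k)$, and $\mathscr X$ is complete. By Baire's theorem, some $w$ satisfies all the conditions. Taking $\xi=0$ and looking at the term $t=0$ in (10), we see that $w_n>1/2$ for infinitely many $n\ge1$. Hence $\sum_{t\ge1}w_t=\infty$, and $w$ is a universal weight sequence. ∎
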